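\documentclass[10pt,journal,letterpaper,onecolumn,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\AL}{\mathrm{AL}}
\newcommand{\LA}{\mathrm{LA}}

\begin{document}
\title{Investment and Pricing with Multi-Band Spectrum Uncertainty:
The Exact Worst-Case Cost of Investing Early}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a monopolist cognitive operator that acquires spectrum
at linear costs by sensing and leasing, and then prices it for secondary
users. Duan, Huang, and Shou proved that five equilibrium properties hold
for general SNR and a general sensing distribution when a single band is
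sensed before leasing. We extend their theorem and make it quantitative.
We allow any number of independent bands with arbitrary distributions,
each sensed at most once. Sensing may be one-shot or adaptive, and leasing
may come before or after it. Four of the five properties hold under all
four timings, whereas the monotonicity of the price can fail under
adaptive sensing. We then find the exact worst-case ratio of expected
profits for every pair of timings. Leasing before sensing retains a
fraction $\gamma_l=0.826\ldots$ of the profit, where
$e(1-\gamma_l)\ln\frac1{1-\gamma_l}=\gamma_l$. Giving up adaptive sensing
retains a fraction $\gamma_s\in(0.71,2/e]$, which is the limit of an
explicit monotone recursion. Making both concessions still retains
$\gamma_s$. The guarantee $\gamma_l$ extends to a single lease covering
many arbitrarily dependent time slots with a fixed user population.
\end{abstract}

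\begin{IEEEkeywords}
Cognitive radio, spectrum sensing, spectrum leasing, spectrum pricing,
Stackelberg game, random yield, adaptivity gap.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{icensed} spectrum is often idle, and a cognitive mobile
virtual network operator has two ways to put it to use. It can \emph{sense}
a band and keep the random part that the primary users leave free, or it
can \emph{lease} a known amount from the spectrum owner. It then resells
the bandwidth to secondary users.

Duan, Huang, and Shou \cite{DHS} described this business as a four-stage
Stackelberg game. Their most general result, \cite[Theorem~4]{DHS}, states
that five properties of the equilibrium hold for the exact Shannon rate and
a general distribution of the sensing outcome. That theorem concerns one
band, which is sensed before the lease is chosen. An operator may instead
have several bands, and may decide how much of each to sense after seeing
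the results from the others. It may also have to sign its lease before
sensing starts. This second possibility, time scale separation, is left
open in \cite[Section~6]{DHS}.

In this paper, we ask which of the five properties survive these changes,
and how much profit depends on the order of the decisions. Throughout,
there is one operator, costs are linear, and the price is set after
sensing. Unless stated otherwise, the bands are independent and each is
sensed at most once. The main results are as follows.

\begin{itemize}
\item \emph{Equilibrium structure with many bands}: Four of the five
properties hold for any number of bands, any distributions, and each of
four timings, with an explicit sensing threshold. The remaining property,
that a better sensing result never raises the price, holds for one-shot
sensing and can fail for adaptive sensing. Theorem~4 of \cite{DHS} is the
case of one band and one timing.

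\item \emph{Exact cost of leasing early}: An operator that leases before
sensing keeps at least $\gamma_l=0.826\ldots$ of its expected profit. This
constant is best possible even in the single-band model of \cite{DHS}. It
also applies when one lease covers many dependent slots with the same users.

\item \emph{Exact cost of one-shot sensing}: The timing of \cite{DHS} earns
at least a fraction $\gamma_s$ of the fully adaptive expected profit, and so
does a plan that fixes all sensing and leasing amounts in advance. The
constant is best possible as the number of bands grows. We characterize it
exactly and prove that $0.71<\gamma_s\le2/e<0.736$.

\item \emph{Impact on the users}: Under each timing, the availability of
sensing never lowers a user's expected payoff. In the high SNR regime, the
same two constants are exact for the users' expected payoffs.
\end{itemize}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:back}
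solves it backwards. Section~\ref{sec:eq} states the main theorem.
Section~\ref{sec:impact} proves the profit guarantees and treats the users.
Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsection{Related Work}
The model of \cite{DHS} has been developed in several directions.
Reference \cite{DHS2} treated two competing operators that lease but do not
sense. Li, Huang, and Li \cite{LHL} designed online controls for a dynamic
network with imperfect sensing. Yu, Cheung, and Huang \cite{YCH} studied
the sensing and leasing trade-off under behavioral risk preferences. Zhang,
Bi, and Zhang \cite{ZBZ} combined advance and on-demand leasing. In supply
chain management, reorder thresholds under random yield were obtained in
\cite{HG,CFS}, and the stopping rule in Theorem~\ref{thm:sense} is of this
familiar kind. Pricing after the yield is observed was studied in
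\cite{TY,DXY}. To our knowledge, these lines of work do not give exact
distribution-free profit ratios between investment timings.

Such ratios are called adaptivity gaps in stochastic optimization. For
monotone submodular rewards, the gap is $e/(e-1)$ under a matroid
constraint \cite{AN} and $2$ under prefix-closed constraints \cite{BSZ}.
These bounds do not cover profit. Indeed, Asadpour and Nazerzadeh \cite{AN}
showed that the gap can be unbounded once probing costs are subtracted. Our
guarantees rely on the divisibility of bandwidth and on the shape of the
Shannon revenue.

Two ideas in our proofs come from other fields. Comparing a sum of
independent variables with a Poisson extremal case is a technique from
decoupling \cite{dlP,MS}. Inequality (\ref{eq:border}) is Border's
necessary condition for reduced-form auctions \cite{Border}, applied to a
random total supply. Its reading as a majorization follows \cite{HR}. We
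prove the versions that we need.

\section{Network Model}\label{sec:model}
\subsection{Notations and Assumptions}
The spectrum owner has $K\ge1$ bands that can be sensed and one band that
can be leased. Sensing an amount $B_k\ge0$ of band $k$ costs $C_kB_k$,
reveals a factor $\alpha_k\in[0,1]$, and provides the bandwidth
$\alpha_kB_k$. The factors are independent and have positive means. Their
distributions are otherwise arbitrary and may have atoms. Each band is
sensed at most once in a time slot. Leasing $B_l\ge0$ costs $C_lB_l$. All
unit costs are positive. As in \cite{DHS}, the amounts have no upper limit.

User $i$ has a wireless characteristic $g_i>0$, and $G=\sum_ig_i$. With
bandwidth $w$, its rate is $w\ln(1+g_i/w)$ in the \emph{general SNR regime}
and $w\ln(g_i/w)$ in the \emph{high SNR regime}. Its payoff at the unit
price $\pi$ is its rate minus $\pi w$. Every result applies to each regime
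unless one is named. We write $\eta(x)=x\ln x$, with $\eta(0)=0$.
Table~\ref{tab:not} collects the main symbols.

\begin{table}[ht]
\centering\caption{Key Notations}\label{tab:not}
\begin{tabular}{|c|l|}\hline
Symbol & Meaning\\\hline\hline
$B_k$, $B_l$ & Amount sensed in band $k$, amount leased\\\hline
$C_k$, $C_l$ & Unit sensing and leasing costs\\\hline
$c_k=C_k/\E\alpha_k$ & Cost per expected usable unit of band $k$\\\hline
$S=B_l+\sum_k\alpha_kB_k$ & Total supply\\\hline
$R(y)$ & Optimal revenue from the supply $y$\\\hline
$\theta(c)$ & Supply at which the marginal revenue is $c$\\\hline
$\Pi$ & Equilibrium expected profit\\\hline
\end{tabular}
\end{table}

\subsection{A Stackelberg Game with Four Timings}
The operator invests in Stages I and II and announces a price in Stage III.
The users buy in Stage IV. Sensing is \emph{one-shot} if $B_1,\dots,B_K$
are chosen together. It is \emph{adaptive} if the operator visits the bands
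one by one, choosing the next band and its amount from the results so far.
This gives four timings:
\begin{itemize}
\item SL: one-shot sensing, then leasing. For $K=1$ this is the game of
\cite{DHS}.
\item LS: leasing, then one-shot sensing. All amounts are fixed in advance.
\item AL: adaptive sensing, then leasing.
\item LA: leasing, then adaptive sensing.
\end{itemize}
An equilibrium means a subgame perfect equilibrium in pure strategies. An
operator can always ignore information, so
\begin{equation}\label{eq:order}
\Pi_{\LS}\le\Pi_{\SL}\le\Pi_{\AL},\qquad
\Pi_{\LS}\le\Pi_{\LA}\le\Pi_{\AL}.
\end{equation}
Leasing between two sensing steps adds nothing to AL, since such a lease
can be postponed.

Revenue is bounded, so we consider only policies with finite expected cost.
Under every timing, changing $\alpha_k$ alone does not affect the history
that precedes the choice of $B_k$. Hence
\begin{equation}\label{eq:indep}
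B_k\text{ is independent of }\alpha_k.
\end{equation}

\section{Backward Induction of the Four-stage Game}\label{sec:back}
The optimal demand, price, and late lease are as in \cite{DHS}. We rederive
them briefly to fix the notation.

\subsection{Spectrum Allocation in Stage IV}
User $i$'s marginal rate at $w=g_ix$ is the strictly decreasing function
\[
P(x)=\ln\Big(1+\frac1x\Big)-\frac1{1+x}\quad\text{(general SNR)},\qquad
P(x)=-\ln x-1\quad\text{(high SNR)}.
\]
At the price $P(x)$, the user therefore demands $g_ix$ and has SNR $1/x$.
Its payoff is $g_i\sigma(x)$, where $\sigma(x)=x/(1+x)$ for general SNR and
$\sigma(x)=x$ for high SNR.

Total demand is $Gx$, and costs are linear. If bandwidth and profit are
measured in units of $G$, the operator's problem no longer contains $G$. We
use these units from now on.

\subsection{Optimal Pricing Strategy in Stage III}
In the general SNR regime,
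\[
(xP(x))'=P(x)-\frac1{(1+x)^2},\qquad (xP(x))''=-\frac{1-x}{x(1+x)^3}.
\]
The first derivative decreases from $+\infty$ on $(0,1)$, is negative at
$1/2$, and increases to $0$ on $(1,\infty)$. It thus has a single zero
$\bar x<1/2$ (numerically, $\bar x\approx0.462$). In the high SNR regime,
$(xP(x))''=-1/x$ and the zero is $\bar x=e^{-2}$.

With supply $y$, the price $P(x)$ earns $P(x)\min(x,y)$. The optimal price
and revenue are therefore
\begin{equation}\label{eq:price}
\pi^*=P(x),\qquad R(y)=xP(x),\qquad\text{where }x=\min(y,\bar x).
\end{equation}
For $y=0$ we take $R(0)=0$ and $\pi^*=+\infty$. The function $R$ is bounded,
concave, and non-decreasing. Its derivative is continuous on $(0,\infty)$
and decreases strictly from $+\infty$ to $0$ on $(0,\bar x]$. Also,
\begin{equation}\label{eq:small}
R(y)=-\eta(y)-y+O(y^2)\quad\text{as }y\to0.
\end{equation}
For $c>0$, define $\theta(c)$ by $R'(\theta(c))=c$, and put
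$R^*(c)=\max_{y\ge0}[R(y)-cy]>0$.

The next lemma says that the general SNR revenue is an average of rescaled
high SNR revenues. This is why both regimes will have the same constants.

\begin{lemma}\label{lem:mix}
For $t>0$, let $h_t(y)=y(1+\ln t)-\eta(y)$ for $y\le t$, and $h_t(y)=t$ for
$y\ge t$. There is a probability measure $\mu$ on $(0,\bar x]$ such that
$R=\int h_t\,\mu(dt)$.
\end{lemma}
\begin{IEEEproof}
On $(0,\bar x)$, the function $-xR''(x)$ equals $(1-x)/(1+x)^3$ or $1$,
depending on the regime. Beyond $\bar x$ it is zero. It is non-increasing
and starts at $1$, so it equals $\mu((x,\infty))$ for $x\ne\bar x$ and some
probability measure $\mu$. Then
\[
R'(y)=\int_y^\infty\mu((x,\infty))\frac{dx}x
=\int\big(\ln(t/y)\big)^+\mu(dt)=\int h_t'(y)\,\mu(dt).
\]
Integrating from $0$ gives the claim.
\end{IEEEproof}

Since $\max_y[h_t(y)-cy]=te^{-c}$, the lemma also gives $R^*(c)\le e^{-c}$.

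\subsection{Optimal Leasing Strategy}\label{sec:lease}
Under SL and AL, an operator that has obtained $y$ by sensing leases
$(\theta(C_l)-y)^+$. Its value $f(y)=\max_{l\ge0}[R(y+l)-C_ll]$ satisfies
\begin{equation}\label{eq:f}
f'=\min(R',C_l),\qquad R\le f\le R+e^{-C_l}.
\end{equation}
The last inequality follows from $R(y+l)\le R(y)+R(l)$.

Under LS and LA, the optimal lease is at most $\theta(C_l)$. Indeed,
$R'<C_l$ above that level, so reducing a larger lease while keeping the
same sensing amounts raises the profit.

\subsection{Optimal Sensing Strategy}
Let $F=f$ under SL and AL, and $F=R$ under LS and LA. Thus $F(y)$ is the
value of ending the sensing stage with bandwidth $y$. We read $F'(0)$ as a
right derivative, which may be infinite.

\begin{theorem}\label{thm:sense}
An equilibrium exists under each timing. Suppose that the operator is about
to make a sensing decision, holds bandwidth $y$, and has a nonempty set
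$\cA$ of unvisited bands. Then some further sensing is strictly better than
none if and only if $\min_{k\in\cA}c_k<F'(y)$.
\end{theorem}
\begin{IEEEproof}
The adaptive values satisfy $V(y,\emptyset)=F(y)$ and
\[
V(y,\cA)=\max_{k\in\cA}\,\max_{B\ge0}
\big[\E V(y+\alpha_kB,\cA\setminus\{k\})-C_kB\big].
\]
By induction, each $V$ is continuous in $y$ with values in $[0,R(\bar x)]$,
and $B$ can be restricted to $[0,R(\bar x)/C_k]$. The maxima are attained,
and taking the largest maximizers gives a measurable policy. One-shot
sensing and an initial lease likewise maximize continuous functions over
compact sets.

By concavity and (\ref{eq:indep}), any continuation has value at most
$F(y)+\sum_{k\in\cA}(F'(y)-c_k)\,\E\alpha_k\,\E B_k$ when $F'(y)$ is
finite. Conversely, the value of sensing only band $k$ has the right
derivative $(F'(y)-c_k)\E\alpha_k$ at $B_k=0$.
\end{IEEEproof}

\section{Equilibrium Summary}\label{sec:eq}
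We restate the five observations of \cite{DHS} for several bands and in the
original units, with the thresholds made explicit. If there are several
equilibria, the first two refer to the set of equilibria.

\begin{observation}\label{o1}
All sensing and leasing amounts are proportional to $G$.
\end{observation}
\begin{observation}\label{o2}
The price does not depend on $G$.
\end{observation}
\begin{observation}\label{o3}
The price is non-increasing in each $\alpha_k$.
\end{observation}
\begin{observation}\label{o4}
The operator senses with positive probability if $\min_kc_k<C_l$, and almost
surely does not sense if $\min_kc_k>C_l$. It leases only while it holds less
than $G\theta(C_l)$, and never leases beyond that level.
\end{observation}
\begin{observation}\label{o5}
All users have the same SNR, and user $i$'s payoff is proportional to $g_i$.
\end{observation}

\subsection{Two Constants}
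The function $\delta\ln(1+1/\delta)$ increases from $0$ to $1$ on
$(0,\infty)$. Define $\delta=0.210\ldots$ and $\gamma_l$ by
\begin{equation}\label{eq:gl}
e\delta\ln(1+1/\delta)=1,\qquad\gamma_l=\frac1{1+\delta}=0.826\ldots
\end{equation}

Next, let $u_1>u_2>\cdots$ be the points of a Poisson process on $(0,1)$
with intensity $du/u$. For a square-integrable function $Q\ge0$ on $(0,1]$,
put
\[
T_Q=\sum_ju_jQ(u_j),\qquad J(Q)=\E\eta(T_Q)-\int_0^1\eta(Q(u))\,du.
\]
For $Q\equiv1$, the variable $T_Q$ has the classical Dickman distribution.
Let $\cQ$ be the set of bounded non-decreasing $Q\ge0$ with $\int_0^1Q=1$,
and define
\begin{equation}\label{eq:gs}
\gamma_s=\exp\Big(-\sup_{Q\in\cQ}J(Q)\Big).
\end{equation}

This supremum can be found without any search over functions. For a random
variable $X\ge0$ of mean $1$, let
\[
a_X(z)=\E\ln(1+X/z),\qquad\rho_X(z)=\E\frac X{X+z}=-za_X'(z).
\]
Let $b_X$ solve $\int_0^{b_X}\rho_X(z)\,dz=1$, and let $X^\sharp$ be the
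infinitely divisible variable of mean $1$ with
\[
\ln\E e^{-sX^\sharp}=-\int_0^{b_X}\frac{1-e^{-sz}}z\,\rho_X(z)\,dz.
\]
Starting from $X_0\equiv1$, set
\begin{equation}\label{eq:rec}
X_{n+1}=X_n^\sharp,\qquad\gamma^{(n)}=\exp\big(-a_{X_n}(b_{X_n})\big).
\end{equation}

\subsection{Robustness of the Observations and of the Profit}
We can now state the main theorem.

\begin{theorem}\label{thm:main}
Consider either SNR regime, any number of independent bands with arbitrary
distributions, and any positive unit costs.
\begin{enumerate}
\item[(a)] Observations \ref{o1}, \ref{o2}, \ref{o4}, and \ref{o5} hold under
all four timings. Observation~\ref{o3} holds under SL and LS. Under AL and
LA, it fails for two bands with uniform factors on $[0,1]$ and
$C_1=C_2<C_l/2$.
\item[(b)] For each pair of timings, the infimum of the ratio of equilibrium
expected profits, over all $K$, distributions, and costs, is given by
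Table~\ref{tab:main}. The entries $\gamma_l$ are already the infima for
$K=1$.
\item[(c)] We have $0.71<\gamma_s\le2/e$. The sequence $\gamma^{(n)}$ starts
at $1-1/e$, is non-decreasing, and converges to $\gamma_s$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{Worst-Case Ratio $\inf\,\Pi_{\rm row}/\Pi_{\rm column}$}
\label{tab:main}
\begin{tabular}{|l|c|c|c|c|}\hline
 & LS & SL & LA & AL\\\hline\hline
LS: leasing, then one-shot sensing & $1$ & $\gamma_l$ & $\gamma_s$ & $\gamma_s$\\\hline
SL: one-shot sensing, then leasing & $1$ & $1$ & $\gamma_s$ & $\gamma_s$\\\hline
LA: leasing, then adaptive sensing & $1$ & $\gamma_l$ & $1$ & $\gamma_l$\\\hline
AL: adaptive sensing, then leasing & $1$ & $1$ & $1$ & $1$\\\hline
\end{tabular}
\end{table}

The upper right entry is $\gamma_s$ rather than $\gamma_l\gamma_s$, so the
two worst-case losses do not compound. We prove part (a) here, part (b) in
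Section~\ref{sec:impact}, and part (c) in Appendix~\ref{app:const}.

\begin{IEEEproof}[Proof of part (a)]
Observations \ref{o1} and \ref{o2} hold because the normalized problem does
not contain $G$. Observation~\ref{o5} was shown in Stage IV.

The leasing statement in Observation~\ref{o4} was shown in
Section~\ref{sec:lease}. Without sensing, the best profit is $R^*(C_l)$. By
(\ref{eq:indep}), the expected profit of any policy equals
\begin{equation}\label{eq:base}
\E[R(S)-C_lS]+\sum_k(C_l-c_k)\,\E\alpha_k\,\E B_k,
\end{equation}
and the first term is at most $R^*(C_l)$. If every $c_k>C_l$, an optimal
policy therefore does not sense. If some $c_k<C_l$, the operator can lease
$\theta(C_l)$ and then gain strictly from sensing, by
Theorem~\ref{thm:sense}. Thus $\Pi_{\LS}>R^*(C_l)$, and by
(\ref{eq:order}) the operator senses under every timing.

Under SL the supply is $\max(\theta(C_l),\sum_k\alpha_kB_k)$, and under LS
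it is $B_l+\sum_k\alpha_kB_k$. The amounts in these expressions are
deterministic, so the supply is non-decreasing in each $\alpha_k$.
Observation~\ref{o3} follows from (\ref{eq:price}). The counterexample for
adaptive sensing is verified in Appendix~\ref{app:counter}.
\end{IEEEproof}

\section{The Impact of Investment Timing}\label{sec:impact}
The guarantees come from a simple rule. Take a flexible policy, replace
each amount that must be fixed early by its mean, and scale all amounts by
$\gamma$. The expected cost is then multiplied by exactly $\gamma$. We show
that the expected revenue is multiplied by at least $\gamma$.

\subsection{Profit Guarantees}
Fix $\sigma$-fields $\cF_1,\dots,\cF_n$. For integrable
$Y_1,\dots,Y_n\ge0$, write
\[
S=\sum_jY_j,\qquad N=\sum_j\E[Y_j\mid\cF_j].
\]
We say that $(\cF_j)$ \emph{admits the constant} $\gamma\in(0,1]$ if, for all
bounded $Y_j\ge0$,
\begin{equation}\label{eq:ent}
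\E\eta(N)-\E\eta(S)\le\ln(1/\gamma)\,\E S.
\end{equation}

\begin{lemma}\label{lem:transfer}
If $(\cF_j)$ admits $\gamma$, then $\E R(\gamma N)\ge\gamma\E R(S)$ for all
integrable $Y_j\ge0$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:mix}, it suffices to treat $h_t$ in place of $R$. Let
$Y_j'=Y_j\min(1,t/S)$. The corresponding sums satisfy $S'=\min(S,t)$ and
$N'\le N$, and they have a common mean $m$. The function $h_t$ is
non-decreasing, and $h_t(y)\ge y(1+\ln t)-\eta(y)$ for all $y\ge0$. Hence
\begin{align*}
\E h_t(\gamma N)\ge\E h_t(\gamma N')
&\ge\gamma\big[m(1+\ln t)+m\ln(1/\gamma)-\E\eta(N')\big]\\
&\ge\gamma\big[m(1+\ln t)-\E\eta(S')\big]=\gamma\E h_t(S),
\end{align*}
where the last inequality is (\ref{eq:ent}).
\end{IEEEproof}

\begin{lemma}\label{lem:lease}
The pair consisting of the full and the trivial $\sigma$-field admits
$\gamma_l$.
\end{lemma}
\begin{IEEEproof}
Here $S=Z+L$ and $N=Z+\E L$, for bounded $Z,L\ge0$ with any joint
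distribution. We may assume that $\E L>0$. Put $m=\E S$ and
$\Gamma=\exp(\E\ln N)$. Then
\[
\E\eta(N)=\E[Z\ln N+L\ln\Gamma]\le\E[S\ln\max(N,\Gamma)].
\]
Jensen's inequality for the probability measure with density $S/m$ gives
\begin{equation}\label{eq:jensen}
\E\eta(N)-\E\eta(S)\le m\ln\frac{\E\max(N,\Gamma)}m.
\end{equation}
For every $x>0$,
\[
\max(x,1)\le(1+\delta)x-e\delta\ln x.
\]
Indeed, the right side is at least $x$ because $x\ge e\ln x$. Its minimum is
attained at $x=e\delta/(1+\delta)$ and equals $1$ by (\ref{eq:gl}). Take
$x=N/\Gamma$ and average. The logarithm has mean zero, so
$\E\max(N,\Gamma)\le(1+\delta)m$. Now apply (\ref{eq:jensen}).
\end{IEEEproof}

\begin{lemma}\label{lem:sense}
Every finite family of independent $\sigma$-fields admits $\gamma_s$.
\end{lemma}

The proof of Lemma~\ref{lem:sense} is given in Appendix~\ref{app:poisson}.

\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{thm:main}(b)]
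Take an optimal SL or AL policy, and put $Z=\sum_k\alpha_kB_k$ and $L=B_l$.
Lease $\gamma_l\E L$ at the start, and follow the same sensing policy with
all amounts multiplied by $\gamma_l$. The same factors are observed in the
same order, so this policy is feasible. Its supply is $\gamma_l(Z+\E L)$.
Lemmas \ref{lem:transfer} and \ref{lem:lease} give
$\Pi_{\LS}\ge\gamma_l\Pi_{\SL}$ and $\Pi_{\LA}\ge\gamma_l\Pi_{\AL}$.

Now take an optimal AL policy. Pair $\alpha_kB_k$ with the $\sigma$-field
generated by $\alpha_k$, and pair $B_l$ with the trivial $\sigma$-field. By
(\ref{eq:indep}), $N=\E B_l+\sum_k\alpha_k\E B_k$. Thus $\gamma_sN$ is the
supply of the LS plan with amounts $\gamma_s\E B_l$ and $\gamma_s\E B_k$.
Lemmas \ref{lem:transfer} and \ref{lem:sense} give
$\Pi_{\LS}\ge\gamma_s\Pi_{\AL}$. The other lower bounds follow from
(\ref{eq:order}).
\end{IEEEproof}

\subsection{Tightness of the Guarantees}
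We first show that a violation of (\ref{eq:ent}) by a policy leads to a bad
market. In the next lemma, a lease counts as a source whose factor is
identically $1$.

\begin{lemma}\label{lem:tight}
Consider $n$ sources with factors $\alpha_j\in[0,1]$ of positive mean. Let
$B_j\ge0$ be bounded, of positive mean, and independent of $\alpha_j$. Put
$S=\sum_j\alpha_jB_j$ and $N=\sum_j\alpha_j\E B_j$. Suppose that
$\E\eta(N)-\E\eta(S)>\ln(1/\lambda)\E S$ for some $\lambda>0$. Then there
are $\epsilon>0$ and a vector $C$ of positive unit costs such that
\begin{equation}\label{eq:tight}
\max_{x\ge0}\Big[\E R\Big(\sum_j\alpha_jx_j\Big)-C\cdot x\Big]
<\lambda\big[\E R(\epsilon S)-\epsilon\,C\cdot\E B\big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
By (\ref{eq:small}) and $\E N=\E S$,
\[
\E R(\lambda\epsilon N)-\lambda\E R(\epsilon S)
=-\lambda\epsilon\big[\E\eta(N)-\E\eta(S)-\ln(1/\lambda)\E S\big]
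+O(\epsilon^2).
\]
Choose $\epsilon$ so small that this is negative and that
$x^0=\lambda\epsilon\E B$ satisfies $\sum_jx_j^0<\bar x$. The function
$\Psi(x)=\E R(\sum_j\alpha_jx_j)$ is concave. It is differentiable at $x^0$,
because the $j$th partial derivative of the integrand is at most
$R(\bar x)/x_j$. Let $C=\nabla\Psi(x^0)$, which has positive entries. The
maximum in (\ref{eq:tight}) is then attained at $x^0$ and equals
$\E R(\lambda\epsilon N)-\lambda\epsilon\,C\cdot\E B$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bounds in Theorem~\ref{thm:main}(b)]
If every $c_k>C_l$, all timings earn $R^*(C_l)$. This settles the entries
equal to $1$.

\emph{The entries $\gamma_l$.} Take one band with $\alpha=0$ with
probability $q=e\delta<1$, and $\alpha=1$ otherwise. Sense $e\gamma_l$, and
lease $\gamma_l$ only if $\alpha=0$. In the two states, $S$ equals
$\gamma_l$ and $e\gamma_l$, while $N$ equals $q\gamma_l$ and $e$. By
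(\ref{eq:gl}), $\ln(q\gamma_l)=1-1/q$, so $\E\ln N=0$. It follows that
\[
\E\eta(N)=(1-q)e\gamma_l,\qquad
\E\eta(S)=(1-q)e\gamma_l+\ln(\gamma_l)\,\E S.
\]
For each $\lambda>\gamma_l$, Lemma~\ref{lem:tight} now gives costs with
$\Pi_{\LS}<\lambda\Pi_{\SL}$. Since $K=1$, we also have
$\Pi_{\LA}=\Pi_{\LS}$ and $\Pi_{\AL}=\Pi_{\SL}$.

\emph{The entries $\gamma_s$.} Let $\lambda>\gamma_s$, and choose $Q\in\cQ$
with $J(Q)>\ln(1/\lambda)$. Take $K=\lceil p^{-2}\rceil$ bands with
$\alpha_k=1$ with probability $p$, and $\alpha_k=0$ otherwise. Put
$v_k=(1-p)^{k-1}$. Visit the bands in order, sense $Q(v_k)$ in band $k$, and
stop after the first idle band. Then $S=Q(v_k)$ on an event of probability
$v_k-v_{k+1}$, and $N=\sum_k\alpha_kv_kQ(v_k)$.

Let $p\to0$. Convergence of Riemann sums gives $\E S\to1$,
$\E\eta(S)\to\int_0^1\eta(Q)$, and
\[
\ln\E e^{-sN}=-(1+O(p))\sum_k(v_k-v_{k+1})\frac{1-e^{-sv_kQ(v_k)}}{v_k}
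\longrightarrow-\int_0^1\big(1-e^{-suQ(u)}\big)\frac{du}u.
\]
By (\ref{eq:laplace}) below, $N$ converges to $T_Q$ in distribution. Its
variance is at most $(\sup Q)^2$, so $\E\eta(N)\to\E\eta(T_Q)$.

For small $p$, Lemma~\ref{lem:tight} therefore applies, once the bands with
$Q(v_k)=0$ are discarded. The right side of (\ref{eq:tight}) is at most
$\lambda\Pi_{\LA}$ for every $C_l$. By (\ref{eq:f}), $\Pi_{\SL}$ exceeds the
left side by at most $e^{-C_l}$. For large $C_l$ we obtain
$\Pi_{\LS}\le\Pi_{\SL}<\lambda\Pi_{\LA}\le\lambda\Pi_{\AL}$.
\end{IEEEproof}

The guarantee $\gamma_s$ needs independence. Suppose that $\alpha_1=\alpha_2$
equals $1$ with probability $p$ and $0$ otherwise, with $C_1=C_2=1$ and
$C_l=1/p$. By (\ref{eq:base}), one-shot sensing earns at most
$R^*(1/p)\le e^{-1/p}$. An adaptive operator learns the state from a tiny
part of band 1 and earns nearly $pR^*(1)$. The ratio tends to zero with $p$.

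\subsection{Time Scale Separation}
The guarantee $\gamma_l$ needs no independence, so it extends to long
leases. Consider finitely many slots with the same users and costs. The
factors may have any joint distribution across bands and slots, and the
operator may learn from all its past observations. A \emph{short lease} is
chosen after sensing in each slot. A \emph{long lease} is one amount, chosen
before the first slot and paid for at the unit cost $C_l$ in every slot.

\begin{theorem}\label{thm:long}
With either one-shot or adaptive sensing, the supremum of the expected total
profit under a long lease is at least $\gamma_l$ times that under short
leases. No larger constant holds in general.
\end{theorem}
\begin{IEEEproof}
Given a short-lease policy, let $Z$ and $L$ be its usable sensed bandwidth
and its lease in a slot drawn uniformly and independently. Take the long
lease $\gamma_l\E L$, and scale all sensing amounts by $\gamma_l$. The
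observations are unchanged, and the expected cost is multiplied by
$\gamma_l$. Lemmas \ref{lem:transfer} and \ref{lem:lease} give
$\E R(\gamma_l(Z+\E L))\ge\gamma_l\E R(Z+L)$, which compares the average
revenues per slot. The single-slot example above shows tightness.
\end{IEEEproof}

\subsection{Users' Payoffs}
We return to the single-slot model. At an equilibrium with profit $\Pi$,
user $i$'s expected payoff is $g_iU$, where $U=\E\sigma(\min(S,\bar x))$.
Let $\Pi_0$ and $U_0$ be the corresponding values when sensing is
unavailable.

\begin{theorem}\label{thm:users}
Under each timing, $U\ge U_0$, with strict inequality if $\min_kc_k<C_l$. In
the high SNR regime $U=\Pi$, so Table~\ref{tab:main} is also exact for each
user's expected payoff. In the general SNR regime,
$\Pi\le U\le(1+\bar x)\Pi$.
\end{theorem}
\begin{IEEEproof}
Multiplying all equilibrium amounts by $t>0$ gives a policy with the same
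timing, so $t=1$ is optimal. We may differentiate in $t$ under the
expectation because $0\le yR'(y)\le R(\bar x)$. Hence the expected cost is
$\E[SR'(S)]$, where $yR'(y)$ is read as $0$ at $y=0$. With
$X=\min(S,\bar x)$, this gives
\[
\Pi=\E[R(S)-SR'(S)]=\E[-X^2P'(X)].
\]
At high SNR, $-x^2P'(x)=\sigma(x)$, so $U=\Pi\ge\Pi_0=U_0$. At general SNR,
\[
-x^2P'(x)=\frac{\sigma(x)}{1+x}=\sigma(x)(1-\sigma(x)).
\]
The first form gives $\Pi\le U\le(1+\bar x)\Pi$. The second form and
Jensen's inequality give $U(1-U)\ge\Pi\ge\Pi_0=U_0(1-U_0)$. Since
$U,U_0<1/2$, we get $U\ge U_0$. Finally, $\Pi>\Pi_0$ when $\min_kc_k<C_l$,
as shown in the proof of Theorem~\ref{thm:main}(a).
\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:concl}
The scaling, threshold, and fairness properties found in \cite{DHS} persist
with many independent bands and under all four timings. Price monotonicity
can be lost under adaptive sensing. With linear costs and a price set after
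sensing, an early lease costs less than $17.4\%$ of the expected profit, and
fixing every investment in advance costs less than $29\%$.

Several questions remain open.
\begin{itemize}
\item \emph{Finer constants}: We know no closed form for $\gamma_s$. Our
tight instances choose the costs freely and, for $\gamma_s$, use many bands.
The ratios for given costs or a given $K$ may be larger.
\item \emph{Limited dependence}: It would be useful to know which forms of
correlation between bands still allow a constant guarantee for one-shot
sensing.
\item \emph{Richer markets}: We have not treated competing operators,
private user information, or a user population that changes during a lease.
\end{itemize}

\appendices
\section{Supplementary Proof of Theorem~\ref{thm:main}(a)}\label{app:counter}
Let $\alpha_1,\alpha_2$ be independent and uniform. Put $c=2C_1=2C_2<C_l$
and $\theta=\theta(c)$, so that $\theta(C_l)<\theta<\bar x$. Then $F'>c$
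below $\theta$ and $F'<c$ above $\theta$. Fix an equilibrium, and label the
bands so that band 1 is visited first. The initial holding $y_0$ is $0$
under AL and at most $\theta(C_l)$ under LA. In both cases $y_0<\theta$.

Let $B_2(y)$ be an optimal second amount at the holding $y$. Then
$B_2(\theta)=0$. For $y<\theta$, Theorem~\ref{thm:sense} gives $B_2(y)>0$,
and the first-order condition is
\[
\E\big[\alpha_2F'(y+\alpha_2B_2(y))\big]=c\,\E\alpha_2.
\]
This forces $y+B_2(y)>\theta$. The function $F'(y+\alpha_2B_2(y))$ is
therefore non-increasing and non-constant in $\alpha_2$. Its covariance with
$\alpha_2$ is negative, and so
\begin{equation}\label{eq:cov}
\E F'(y+\alpha_2B_2(y))>c.
\end{equation}

Suppose that $y_0+B_1<\theta$. Increase $B_1$, keeping the second amount as
the same function of $\alpha_1$. The expected profit has the right
derivative $\E[\alpha_1(F'(y_0+\alpha_1B_1+\alpha_2B_2)-c)]$, which is
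positive by (\ref{eq:cov}). This contradicts optimality. Hence
$a=(\theta-y_0)/B_1$ lies in $(0,1]$.

At $(\alpha_1,\alpha_2)=(0,1)$, the final supply is $y_0+B_2(y_0)>\theta$.
At $(a,1)$, it is exactly $\theta$. By (\ref{eq:price}), the better sensing
result leads to a strictly higher price. The set of optimal second amounts
is upper hemicontinuous in $y$ by the maximum theorem, so the strict
inequality persists on neighborhoods of these two points.
\hfill\rule{2mm}{2mm}

\section{Proof of Lemma~\ref{lem:sense}}\label{app:poisson}
\subsection{Preliminaries}
We use the standard moment, Laplace, and Mecke formulas for Poisson
processes \cite{LP}. They give $\E T_Q=\int_0^1Q$,
$\operatorname{Var}T_Q=\int_0^1uQ(u)^2du$, and
\begin{align}
\ln\E e^{-sT_Q}&=-\int_0^1\big(1-e^{-suQ(u)}\big)\frac{du}u,
\label{eq:laplace}\\
\E[T_{\tilde Q}\,\psi(T_Q)]&=\int_0^1\tilde Q(u)\,\E\psi(T_Q+uQ(u))\,du,
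\label{eq:mecke}
\end{align}
whenever the expectation on the left of (\ref{eq:mecke}) is defined. The
linear map $Q\mapsto T_Q$ is bounded from $L^2$ to $L^2$. Since $\eta$ is
continuous and $|\eta(x)|\le1+x^2$, the functional $J$ is continuous in
$L^2$.

For non-negative variables with finite second moments, write $X\preceq X'$
if $\E X=\E X'$ and $\E e^{-sX}\le\E e^{-sX'}$ for all $s>0$. We use two
identities:
\begin{align}
\eta(x)&=\int_0^\infty\big[e^{-sx}-1+x(1-e^{-s})\big]\frac{ds}{s^2},
\label{eq:id1}\\
1-e^{-sz}&=sz-s^2\int_0^\infty e^{-sc}(z-c)^+\,dc.\label{eq:id2}
\end{align}
Both sides of (\ref{eq:id1}) vanish at $0$ and $1$ and have second
derivative $1/x$. Identity (\ref{eq:id2}) is a direct integration. For fixed
$x$, the integrand in (\ref{eq:id1}) has constant sign, so Fubini's theorem
applies. Thus $X\preceq X'$ implies $\E\eta(X)\le\E\eta(X')$.

\subsection{One summand}
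We claim that every bounded non-decreasing $q\ge0$ on $(0,1)$ satisfies
\begin{equation}\label{eq:one}
\ln\int_0^1e^{-q(v)}dv\le-\int_0^1\big(1-e^{-uq(u)}\big)\frac{du}u.
\end{equation}
Let $A(u)=u^{-1}\int_0^ue^{-uq(v)}dv$. This function is locally Lipschitz,
$A(0+)=1$, and for almost every $u$,
\[
uA'(u)=e^{-uq(u)}-A(u)-\int_0^uq(v)e^{-uq(v)}dv.
\]
By monotonicity, the last integral is at least $e^{-uq(u)}\int_0^uq$. Since
$1-e^{-x}\le x$, we also have $\int_0^uq\ge1-A(u)$. Therefore
$uA'(u)\le-A(u)(1-e^{-uq(u)})$. Dividing by $uA(u)$ and integrating gives
(\ref{eq:one}).

\subsection{Several summands}
Inequality (\ref{eq:ent}) is homogeneous, so we may assume that $\E S=1$.
Let $Q\in\cQ$ be the quantile function of $S$. The variables
$Z_j=\E[Y_j\mid\cF_j]$ are independent. Let $Q_j$ be their quantile
functions.

Fix $c>0$. Up to endpoints, the set $\{u:uQ_j(u)>c\}$ is an interval
$(t_j,1)$ with $0<t_j\le1$. Let $D_j$ be the event, of probability $1-t_j$,
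that $Z_j$ ranks above the level $t_j$ in its distribution. Ties are broken
by fresh independent randomization. These events are independent, so their
union has probability $1-t$, where $t=\prod_jt_j$. Consequently,
\begin{equation}\label{eq:border}
\sum_j\int_{t_j}^1Q_j=\sum_j\E[Z_j1_{D_j}]=\sum_j\E[Y_j1_{D_j}]
\le\E[S1_{\cup_jD_j}]\le\int_t^1Q.
\end{equation}
Adding $c\sum_j\ln t_j=c\ln t$ to both sides gives
\[
\sum_j\int_0^1(uQ_j(u)-c)^+\frac{du}u\le\int_t^1(uQ(u)-c)\frac{du}u
\le\int_0^1(uQ(u)-c)^+\frac{du}u.
\]
Now use (\ref{eq:one}) with $q=sQ_j$, and then (\ref{eq:id2}) together with
$\sum_j\int_0^1Q_j=\int_0^1Q$:
\[
\ln\E e^{-sN}\le-\sum_j\int_0^1\big(1-e^{-suQ_j(u)}\big)\frac{du}u
\le-\int_0^1\big(1-e^{-suQ(u)}\big)\frac{du}u.
\]
Hence $N\preceq T_Q$, and $\E\eta(N)-\E\eta(S)\le J(Q)\le\ln(1/\gamma_s)$.
\hfill\rule{2mm}{2mm}

\section{Proof of Theorem~\ref{thm:main}(c)}\label{app:const}
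Write $\kappa=\sup_{\cQ}J=\ln(1/\gamma_s)$.

\subsection{The bound $\gamma_s\le2/e$}
Let $\Lambda(z)=\int_z^\infty e^{-t}\,dt/t$. Define $Q$ by $Q(u)=z/u$ at
$u=e^{-\Lambda(z)}$. It is increasing, since $d\ln Q/dz=(1-e^{-z})/z$. Also
$Q\,du=e^{-z}dz$, so $Q$ has integral $1$ and lies in $L^2$. By
(\ref{eq:laplace}), $T_Q$ is exponential with mean $1$. Thus
\[
J(Q)=\int_0^\infty(z-1)e^{-z}\ln z\,dz-\int_0^\infty e^{-z}\Lambda(z)\,dz
=1-\ln2.
\]
The normalized truncations of $Q$ lie in $\cQ$ and converge to $Q$ in $L^2$.
Hence $\kappa\ge1-\ln2>0.3$.

\subsection{Existence and form of a maximizer}
Let $\kappa_M$ be the supremum of $J$ over $\{Q\in\cQ:Q\le M\}$. Take
$M\ge3$ so large that $\kappa_M>0.3$. Then
\begin{equation}\label{eq:M}
\kappa_M>\ln(1+1/M).
\end{equation}
By Helly's selection theorem and the continuity of $J$, some $Q$ attains
$\kappa_M$.

This $Q$ is also optimal among all measurable $\tilde Q$ with
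$0\le\tilde Q\le M$ and integral $1$. To see this, let $\tilde Q^\uparrow$
be the increasing rearrangement of $\tilde Q$. For $c>0$ and any set $D$ of
measure $1-t$,
\[
\int_D(\tilde Q-c/u)\,du\le\int_t^1(\tilde Q^\uparrow-c/u)\,du.
\]
Hence $\int(u\tilde Q-c)^+du/u\le\int(u\tilde Q^\uparrow-c)^+du/u$. By
(\ref{eq:id2}), $T_{\tilde Q}\preceq T_{\tilde Q^\uparrow}$, and so
$J(\tilde Q)\le J(\tilde Q^\uparrow)$.

Put $T=T_Q$, $\Omega=\{Q>0\}$, and $\phi(u)=\E\ln(T+uQ(u))$. On $\Omega$, the
function $\phi$ is finite, and Jensen's inequality gives
\begin{equation}\label{eq:phi}
\phi-\ln Q\le\ln(1+1/Q).
\end{equation}
We now linearize $J$, as in the Blahut--Arimoto method \cite{Blahut}. Let
$\tilde Q$ be as above and vanish outside $\Omega$. Then $T_{\tilde Q}=0$
whenever $T=0$. The inequality $\eta(x')\ge x'\ln x+x'-x$ and
(\ref{eq:mecke}) give
\begin{equation}\label{eq:lin}
J(\tilde Q)\ge\int_\Omega\tilde Q\,(\phi-\ln\tilde Q)\,du,
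\quad\text{with equality for }\tilde Q=Q.
\end{equation}
So $Q$ maximizes the right side as well.

By (\ref{eq:M})--(\ref{eq:lin}), $Q$ cannot equal $M$ almost everywhere on
$\Omega$. Thus $M|\Omega|>1$, and $\min(M,\lambda e^\phi)$ has integral $1$
over $\Omega$ for some $\lambda>0$. This function is the unique pointwise
maximizer of $x(\phi-\ln x+1+\ln\lambda)$ over $x\in[0,M]$. It therefore
equals $Q$ almost everywhere on $\Omega$.

Where $0<Q<M$, we have $\phi-\ln Q=-\ln\lambda$. Where $Q=M$, we have
$-\ln\lambda\le\phi-\ln Q\le\ln(1+1/M)$. If the second set had positive
measure, then $J(Q)\le\ln(1+1/M)$, contrary to (\ref{eq:M}). Hence
$\phi-\ln Q=\kappa_M$ almost everywhere on $\Omega$.

By (\ref{eq:phi}), $Q\le1/(e^{0.3}-1)<3$ almost everywhere. So
$\kappa_M=\kappa_3$ for all large $M$. It follows that $\kappa$ is finite
and that $Q$ attains it.

With $z=uQ(u)$, the identity $\phi-\ln Q=\kappa$ reads
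$a_T(z)=\kappa-\ln u$. The function $a_T$ decreases strictly from $\infty$
to $0$, and $\Omega$ is an interval ending at $1$. So $z$ ranges over an
interval $(z_0,b)$, on which $Q\,du=\rho_T(z)\,dz$. We conclude that
$Q\le b$ almost everywhere and
\begin{equation}\label{eq:EL}
a_T(b)=\kappa,\qquad\int_{z_0}^b\rho_T(z)\,dz=1,\qquad
\ln\E e^{-sT}=-\int_{z_0}^b\frac{1-e^{-sz}}z\rho_T(z)\,dz.
\end{equation}

\subsection{The bound $\gamma_s>0.71$}
Suppose instead that $\kappa\ge\ln(1/0.71)>0.3424$. By Jensen's inequality,
$\rho_T(z)\le1/(1+z)$ and $a_T(b)\le\ln(1+1/b)$. With (\ref{eq:EL}), these
give $e-1\le b\le71/29<2.45$.

Let $H=\int_0^1\eta(Q)$, so that $\E\eta(T)=\kappa+H$. By (\ref{eq:EL}),
\[
1\le\int_0^b\rho_T=\E[T\ln(T+b)]-\kappa-H,\qquad
b\kappa=b\,\E\ln(T+b)-\eta(b).
\]
Adding these relations gives $(1+b)\kappa\le\E\eta(T+b)-\eta(b)-1-H$.

If $\psi''$ is decreasing, then so is the Taylor quotient
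\begin{equation}\label{eq:taylor}
\frac{\psi(x)-\psi(1)-\psi'(1)(x-1)}{(x-1)^2}
=\int_0^1(1-r)\,\psi''(1+r(x-1))\,dr.
\end{equation}
For $\psi(x)=\eta(x+b)$, its value at $x=0$ is $c=1-b\ln(1+1/b)$. Thus
$\E\eta(T+b)\le\eta(1+b)+c\operatorname{Var}T$, and
\begin{equation}\label{eq:num}
(1+b)\kappa\le\ln(1+b)-c+c\operatorname{Var}T-H.
\end{equation}
The number $c$ decreases in $b$. On the present range it lies in
$[0.16,0.212]$, and it exceeds $0.175$ when $b\le2.2$.

Let $d^2=\int_0^1(Q-1)^2$ with $d\ge0$. For $\psi=\eta$, the quotient
(\ref{eq:taylor}) exceeds $0.35$ at $x=2.5$. Since $Q\le b<2.5$, we have
$H\ge0.35d^2$. By the Cauchy--Schwarz inequality,
\[
\operatorname{Var}T=\frac12+2\int_0^1\Big(u-\frac12\Big)(Q-1)\,du
+\int_0^1u(Q-1)^2du\le\frac12+\frac{2d}{\sqrt{12}}+d^2.
\]
Substituting into (\ref{eq:num}) and maximizing over $d$ yields
\[
\kappa\le\frac{\ln(1+b)-\omega(c)}{1+b},\qquad
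\omega(c)=\frac c2-\frac{c^2}{12(0.35-c)}.
\]
The function $\omega$ is concave on $[0,0.35)$, with $\omega(0.16)>0.068$,
$\omega(0.175)>0.072$, and $\omega(0.212)>0.072$. There are two cases.
\begin{itemize}
\item If $b\le2.2$, then
$\kappa\le\max_{x>0}(\ln x-0.072)/x=e^{-1.072}<0.3424$.
\item If $b>2.2$, then $\kappa\le(\ln3.2-0.068)/3.2<0.3424$, because
$(\ln x-0.068)/x$ decreases for $x\ge3.2$.
\end{itemize}
Both cases contradict the assumption on $\kappa$.

\subsection{Convergence of the recursion}
Since $\rho_X(z)=z\int_0^\infty e^{-zs}(1-\E e^{-sX})\,ds$, the relation
$X\preceq X'$ implies $\rho_{X'}\le\rho_X$. Let $p\le\rho_X$ be any
probability density on $(0,\infty)$. The function $\rho_X1_{(0,b_X)}-p$ has
integral zero, is non-negative below $b_X$, and is non-positive above it.
Its integral against the decreasing function $(1-e^{-sz})/z$ is therefore
non-negative. Taking $p=\rho_{X'}1_{(0,b_{X'})}$ and $p=\rho_T1_{(z_0,b)}$
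gives
\[
X\preceq X'\ \Longrightarrow\ X^\sharp\preceq(X')^\sharp,\qquad
X\preceq T\ \Longrightarrow\ X^\sharp\preceq T.
\]

By Jensen's inequality, $X_0\preceq X_1$ and $X_0\preceq T$. By induction,
$X_n\preceq X_{n+1}\preceq T$ for all $n$. Hence $\rho_{X_n}$ decreases to a
limit $\rho\ge\rho_T$, and $b_{X_n}$ increases to a limit $b_\infty\le b$.
It follows that
\[
-\ln\gamma^{(n)}=\int_{b_{X_n}}^\infty\rho_{X_n}(z)\frac{dz}z
\]
is non-increasing in $n$ and is at least $a_T(b)=\kappa$. So $\gamma^{(n)}$
increases to some $\gamma_\infty\le\gamma_s$. Since $b_{X_0}=e-1$, the
sequence starts at $1-1/e$.

By dominated convergence in the Laplace transforms, $X_n$ converges in
distribution to a variable $X$ with
\[
\ln\E e^{-sX}=-\int_0^{b_\infty}\frac{1-e^{-sz}}z\rho(z)\,dz,\qquad
\E X=\int_0^{b_\infty}\rho(z)\,dz=1.
\]
Weak convergence gives $\rho_X=\rho$. The bound $\rho_{X_n}(z)\le1/(1+z)$
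and dominated convergence then give $a_X(b_\infty)=-\ln\gamma_\infty$.

For $u\in(0,1]$, define $z(u)\in(0,b_\infty]$ by
$a_X(z(u))=-\ln(\gamma_\infty u)$, and put
\[
Q_\infty(u)=\frac{z(u)}u=\gamma_\infty\exp\big(\E\ln(X+z(u))\big).
\]
This function is bounded and increasing, and $Q_\infty\,du=\rho(z)\,dz$.
Thus $Q_\infty\in\cQ$, and by (\ref{eq:laplace}) $T_{Q_\infty}$ has the
distribution of $X$. Formula (\ref{eq:mecke}) now gives
$J(Q_\infty)=-\ln\gamma_\infty$. Hence $\gamma_\infty\ge\gamma_s$, and the
two are equal.
\hfill\rule{2mm}{2mm}

\end{document}
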